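# A Short Proof for Anytime Posterior Sampling under Nested CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of *Anytime Posterior Sampling under Nested CVaR Constraints* [9]. The theorem says that a posterior-sampling learner with a risk bank has $\widetilde O(\sqrt K)$ signed Bayesian reward shortfall, expected signed risk debt bounded above independently of $K$, and sublinearly many calibration episodes. We keep the algorithm, the assumptions, and every explicit constant. The main step is a simulation inequality that splits transition error into a relative part and a leftover mass. The relative part crosses the nested CVaR recursion without amplification, and the leftover mass decays as the reciprocal of the visit count. The inequality is linear in the ordinary path law and follows from one backward induction. As a result, one confidence set and one counting argument serve both risk and reward. The proof needs no CVaR–Hellinger inequality, dual risk envelope, distorted occupancy, or hybrid kernel.

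## 1 Introduction

This paper asks how little machinery is needed to analyze posterior sampling under a nested CVaR constraint. The difficulty lies in the tail mass $\alpha$. A transition error at stage $h$ can be magnified by $\alpha^{-h}$, whereas the leading term in Theorem 4.2 of [9] can afford only $\alpha^{-h/2}$.

The proof in [9] gains this square root by combining a CVaR–Hellinger inequality with an adversely distorted path law and Cauchy–Schwarz. Rarely visited rows require a separate total-variation estimate and an intermediate kernel. Reward then requires a second simulation argument with its own confidence sets.

We compare transition laws multiplicatively instead. Suppose that $(1-\varepsilon)P\le Q$, apart from a leftover mass $\delta$. For a loss $X\in[0,1]$, the minimization formula for CVaR gives

$$\mathrm{CVaR}_P(X)\le \mathrm{CVaR}_Q(X)+\varepsilon+\delta/\alpha .$$

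If $\varepsilon$ is the same at every state, it passes unchanged through the earlier stages, because CVaR commutes with adding constants. Only $\delta$ is magnified. After $N$ visits, $\delta$ is of order $1/(\varepsilon N)$, and balancing $\varepsilon$ against $\alpha^{-h}/(\varepsilon N)$ produces $\alpha^{-h/2}$.

The simplifications are:

- One simulation inequality (Lemma 4.1) controls nested risk under the ordinary path law. The reward inequality is its special case $\alpha=1$, $\varepsilon=0$.
- One binomial confidence set and one counting argument (Lemmas 4.2 and 4.3) bound both cumulative model errors. The resulting bounds are slightly smaller than their counterparts in [9].
- A single inductive invariant controls the bank from both sides. It replaces the trailing-block argument and the concave extension of the target.

**Relation to prior work.** The problem, algorithm, and theorem belong to [9], which builds on the additive-constraint analysis of Kalagarla et al. [7]. Its proof is the only earlier one we know. We keep its decomposition into sampled-model performance and model error, and its elementary estimate for the constant $R_*$. We invoke none of its lemmas. Distorted visitation laws for iterated CVaR are due to Du et al. [4] and were extended by Xu et al. [15]. Accumulating slack before exploring also appears in conservative bandits [14].

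Several of our tools are classical. The leftover mass is a rescaled hockey-stick divergence, familiar from differential privacy [1]. Kearns and Singh [8] already combined multiplicative and additive errors in their risk-neutral simulation lemma. For static CVaR, Chen [3] obtains an $\alpha^{-1/2}$ rate from the related fact that the mean shortfall at a good threshold is $O(\alpha)$. The square-root binomial bound is Okamoto's [10], and the union over subsets follows Weissman et al. [13]. Square roots of event probabilities also occur inside the proof of the Hellinger lemma in [9]. The transfer of confidence sets to posterior draws is from Osband et al. [11], and sums over visit counts are standard [6, 11]. Goo and Hong [5] prove sharper rates for unconstrained posterior sampling by a variance analysis that we do not need. What we add is the relative-error recursion for nested CVaR and the shorter proof it permits; Table 1 lists the replacements.

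## 2 Setting and performance measures

We recall the model of [9], its feasibility assumption, and the two quantities to be bounded.

There are $S$ states, $A$ actions, $H$ stages, and a fixed initial state $s_1$. Rewards $r_h(s,a)$ and costs $c_h(s,a)$ are known numbers in $[0,1]$. A *row* is a pair $x=(s,a)$, and a kernel $q$ assigns to each row a successor law $q_x$, used at every stage. The true kernel $p$ is drawn once from an arbitrary prior $\mu$ with support $\mathcal Q$.

Let $\Pi_{\mathrm M}$ be the set of randomized Markov policies. We write $\mathbb E^{\pi,q}$ for expectation over the rows $x_h=(s_h,a_h)$ visited by $\pi$ under $q$, and put

$$V^{\pi,q}:=\mathbb E^{\pi,q}\sum_{h=1}^H r_h(x_h).$$

Fix $\alpha\in(0,1]$. Upper-tail CVaR is given by the Rockafellar–Uryasev formula [12]:

$$\mathrm{CVaR}_P(X):=\inf_{z\in\mathbb R}\bigl\{z+\alpha^{-1}\mathbb E_P(X-z)_+\bigr\}.\tag{2.1}$$

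If $0\le X\le\ell$, the expression in braces is nonincreasing for $z\le0$ and increasing for $z\ge\ell$. The infimum is therefore attained in $[0,\ell]$, and its value lies in $[0,\ell]$. For $\alpha=1$ it equals $\mathbb E_PX$.

Nested risk is defined by $\rho^{\pi,q}_{H+1}=0$ and

$$\rho_h^{\pi,q}(s):=\mathrm{CVaR}\bigl(c_h(s,a)+\rho_{h+1}^{\pi,q}(s')\bigr),\qquad a\sim\pi_h(\cdot\mid s),\quad s'\sim q_{sa},\tag{2.2}$$

where CVaR is taken under the joint law of $(a,s')$. Thus $0\le\rho_h^{\pi,q}\le \ell_h$, where $\ell_h:=H-h+1$. We abbreviate $\rho^{\pi,q}:=\rho_1^{\pi,q}(s_1)$.

For a budget $\tau\in(0,H]$, define

$$g(q):=\min_{\pi\in\Pi_{\mathrm M}}\rho^{\pi,q},\qquad \mathcal V_\tau(q):=\max\{V^{\pi,q}:\pi\in\Pi_{\mathrm M},\ \rho^{\pi,q}\le\tau\}.\tag{2.3}$$

*Model-wise strict feasibility* means that $g(q)<\tau$ for all $q\in\mathcal Q$. By compactness it implies

$$\Delta_*:=\tau-\max_{q\in\mathcal Q}g(q)>0 .$$

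Appendix A verifies this and the existence of Borel optimizers in (2.3).

For executed policies $\pi_1,\pi_2,\dots$, the signed reward shortfall and signed risk debt are

$$\mathrm{BR}_r(K):=\mathbb E\sum_{k=1}^K\bigl[\mathcal V_\tau(p)-V^{\pi_k,p}\bigr],\qquad \mathrm{BR}_\rho(K):=\mathbb E\sum_{k=1}^K\bigl[\rho^{\pi_k,p}-\tau\bigr].$$

## 3 The sparse-calibration algorithm and its guarantee

This section restates Algorithm 1 and Theorem 4.2 of [9] with their original constants. With empty sums and maxima equal to zero, put

$$W^2:=\sum_{h=1}^{H-1}\ell_h^2\alpha^{-h},\qquad w:=\max_{1\le h\le H-1}(H-h)\alpha^{-h},\qquad \mathfrak c:=4\sqrt2\,W\sqrt{SA},$$

$$\nu:=S+2,\qquad A_0:=S\log(H+1)+\log(8SAH)+2\nu,\qquad M_0:=\log(eH)+2.$$

The bank target is

$$T_0:=0,\qquad T_k:=\mathfrak c\sqrt{k(A_0+\nu\log k)(M_0+\log k)}\quad(k\ge1).\tag{3.1}$$

Let $\mathcal H_k$ be the learner's history before episode $k$, including its earlier random draws.

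**Algorithm 1** (Sparse calibration [9]). Start with $\mathsf B_0=0$. In episode $k$, sample $\widehat p_k$ from the law of $p$ given $\mathcal H_k$, conditionally independently of $p$.

1. *Calibration.* If $\mathsf B_{k-1}<T_k$, choose $\pi_k$ attaining $g(\widehat p_k)$ and set $\mathsf B_k:=\mathsf B_{k-1}+\tau-g(\widehat p_k)$.
2. *Exploitation.* Otherwise choose a feasible $\pi_k$ attaining $\mathcal V_\tau(\widehat p_k)$ and set $\mathsf B_k:=\mathsf B_{k-1}$.
3. Run $\pi_k$ and record all $H$ transitions.

Sampling and planning are exact, and $\pi_k$ is a measurable function of $(\mathcal H_k,\widehat p_k)$. Let $N_K^{\mathrm{cal}}$ count the calibrations among the first $K$ episodes. The bounds involve

$$L_K:=S\log2+\log(8SAHK^2),\qquad G_0:=\sqrt{A_0M_0},\qquad\gamma_0:=\frac{A_0+\nu M_0}{2G_0},$$

$$R_*:=\frac{\mathfrak c^2}{2\Delta_*}\left[G_0+2\gamma_0\log\Bigl(1+\frac{4\gamma_0\mathfrak c}{\Delta_*}\Bigr)\right]^2 .$$

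**Theorem 3.1** (Theorem 4.2 of [9]). *Let $\alpha\in(0,1]$ and assume model-wise strict feasibility. Algorithm 1, which is given neither $K$ nor $\Delta_*$, satisfies for every $K\ge1$*

$$\mathrm{BR}_r(K)\le 8H^{3/2}\sqrt{SAKL_K}+\frac H2+\frac{H(T_K+\tau)}{\Delta_*},\tag{3.2}$$

$$\mathrm{BR}_\rho(K)\le 2SAHw+\frac H2+R_*\qquad(H\ge2).\tag{3.3}$$

*Almost surely, for all $K$ at once,*

$$N_K^{\mathrm{cal}}\le\min\Bigl\{K,\frac{T_K+\tau}{\Delta_*}\Bigr\}.\tag{3.4}$$

*If $H=1$, then $T_K=N_K^{\mathrm{cal}}=\mathrm{BR}_r(K)=0$ and $\mathrm{BR}_\rho(K)\le0$.*

The rates follow by substitution. Since $T_K=\widetilde O(WS\sqrt{AK})$, we have $N_K^{\mathrm{cal}}/K\to0$ almost surely, and the right side of (3.2) is $\widetilde O(S\sqrt A\,[H^{3/2}+HW/\Delta_*]\sqrt K)$. Since $\gamma_0\le G_0/2=\widetilde O(\sqrt S)$, the right side of (3.3) is $\widetilde O(SAHw+S^2AW^2/\Delta_*+H)$, with no dependence on $K$.

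## 4 Analysis

We prove the simulation inequality, bound its error terms with high probability, and sum them over episodes. The bank then cancels the growing part of the risk error.

For $\varepsilon\ge0$ and laws $P,Q$ on states, define the *leftover mass*

$$D_\varepsilon(P,Q):=\sum_{s'}\bigl((1-\varepsilon)P(s')-Q(s')\bigr)_+=\max_{E}\bigl[(1-\varepsilon)P(E)-Q(E)\bigr],$$

where $E$ ranges over sets of states. It lies in $[0,1]$, and $D_0$ is total variation.

**Lemma 4.1** (Relative-error simulation). *For all kernels $p,q$, every $\pi\in\Pi_{\mathrm M}$, and all $\varepsilon_1,\dots,\varepsilon_{H-1}\ge0$,*

$$\rho^{\pi,p}-\rho^{\pi,q}\le\sum_{h=1}^{H-1}\ell_h\varepsilon_h+\mathbb E^{\pi,p}\sum_{h=1}^{H-1}\ell_h\alpha^{-h}D_{\varepsilon_h}(p_{x_h},q_{x_h}).\tag{4.1}$$

*Proof.* Fix $h<H$ and a state $s$. Let $P$ and $Q$ be the laws of $(a,s')$ in (2.2) under $p$ and $q$, and put

$$X:=c_h(s,a)+\rho^{\pi,q}_{h+1}(s')\in[0,\ell_h],\qquad \delta_h(s):=\sum_a\pi_h(a\mid s)D_{\varepsilon_h}(p_{sa},q_{sa}).$$

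For $z\in[0,\ell_h]$ we have $0\le(X-z)_+\le\ell_h$. The definition of $D_{\varepsilon_h}$ therefore gives

$$(1-\varepsilon_h)\bigl[z+\alpha^{-1}\mathbb E_P(X-z)_+\bigr]\le z+\alpha^{-1}\mathbb E_Q(X-z)_++\alpha^{-1}\ell_h\delta_h(s).$$

If $\varepsilon_h\le1$, minimize over $z$ and use $\mathrm{CVaR}_P(X)\le\ell_h$ to obtain

$$\mathrm{CVaR}_P(X)\le\rho_h^{\pi,q}(s)+\ell_h\varepsilon_h+\alpha^{-1}\ell_h\delta_h(s).\tag{4.2}$$

If $\varepsilon_h>1$, then (4.2) holds because its right side exceeds $\ell_h$.

Define constants $b_h$ and nonnegative functions $e_h$ by $b_H=0$, $e_H=0$, and

$$b_h:=b_{h+1}+\ell_h\varepsilon_h,\qquad e_h(s):=\alpha^{-1}\bigl[\ell_h\delta_h(s)+\mathbb E_Pe_{h+1}(s')\bigr].$$

We claim that $\rho_h^{\pi,p}\le\rho_h^{\pi,q}+b_h+e_h$. This holds at $h=H$, where risk does not depend on the kernel. If it holds at $h+1$, then for every $z$,

$$\bigl(c_h(s,a)+\rho_{h+1}^{\pi,p}(s')-z-b_{h+1}\bigr)_+\le(X-z)_++e_{h+1}(s').$$

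Using the threshold $z+b_{h+1}$ in (2.1) and minimizing over $z$ gives

$$\rho_h^{\pi,p}(s)\le\mathrm{CVaR}_P(X)+b_{h+1}+\alpha^{-1}\mathbb E_Pe_{h+1}(s').$$

Together with (4.2), this proves the claim at $h$. Unrolled, $b_1+e_1(s_1)$ is the right side of (4.1). □

From now on, fix $K$ and write $L:=L_K$. Let $N_k(x)$ count visits to row $x$ before episode $k$, and read $1/0$ as $+\infty$. The next lemma shows that allowing a positive relative error changes the decay rate from $N^{-1/2}$ to $N^{-1}$.

**Lemma 4.2** (Leftover mass of a posterior draw). *For each $k\le K$, with probability at least $1-1/(2K)$, all rows $x$ and all $\varepsilon>0$ satisfy*

$$D_\varepsilon(p_x,\widehat p_{k,x})\le\frac{4L}{\varepsilon N_k(x)},\qquad D_0(p_x,\widehat p_{k,x})\le\sqrt{\frac{8L}{N_k(x)}}.\tag{4.3}$$

*Proof.* We first derive Okamoto's bound [10] for a binomial variable $Z$ with mean $m$:

$$\mathbb P\bigl(|\sqrt Z-\sqrt m|>\sqrt L\bigr)\le2e^{-L}.\tag{4.4}$$

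The case $m=0$ is trivial. Otherwise let $t>0$ and $y:=\sqrt{t/m}$. Markov's inequality bounds $\mathbb P(Z\ge t)$ for $t>m$, and $\mathbb P(Z\le t)$ for $t<m$, by

$$y^{-t}\,\mathbb E y^Z\le e^{t(1/y-1)}e^{m(y-1)}=e^{-(\sqrt t-\sqrt m)^2}.$$

Taking $\sqrt t=\sqrt m\pm\sqrt L$ gives (4.4); the lower deviation is impossible when $m\le L$.

Let $N_k(x,E)$ count the visits to $x$ before episode $k$ whose successor lay in $E$. Define the $\mathcal H_k$-measurable set of kernels

$$\mathcal C_k:=\Bigl\{q:\ \bigl|\sqrt{N_k(x,E)}-\sqrt{N_k(x)q_x(E)}\bigr|\le\sqrt L\ \text{ for all }x,E\Bigr\}.$$

Given $p$, we may generate the successors of each row $x$ in advance as an i.i.d. sequence with law $p_x$, and read one entry per visit. Apply (4.4) to every row, every set $E$, and every prefix length $1\le n\le KH$. This gives

$$\mathbb P(p\notin\mathcal C_k)\le SA\cdot2^S\cdot KH\cdot2e^{-L}=\frac1{4K}.$$

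The same bound holds for $\widehat p_k$, since it has the same law as $p$ given $\mathcal H_k$.

Suppose that both kernels lie in $\mathcal C_k$ and that $N_k(x)\ge1$. Put $u:=p_x(E)$, $v:=\widehat p_{k,x}(E)$, and $d:=2\sqrt{L/N_k(x)}$. Then $|\sqrt u-\sqrt v|\le d$, so

$$u-v\le2\sqrt u\,(\sqrt u-\sqrt v)\le2d\sqrt u\le\varepsilon u+d^2/\varepsilon .$$

Maximizing $(1-\varepsilon)u-v$ over $E$ gives the first bound. For the second, complementing $E$ leaves $|u-v|$ unchanged, so we may assume $u+v\le1$. Then $|u-v|\le d(\sqrt u+\sqrt v)\le\sqrt2\,d$. □

Because (4.1) is an expectation under the law that generates the data, its terms can be charged directly to observed visits.

**Lemma 4.3** (Cumulative model error). *For $H\ge2$,*

$$\mathbb E\sum_{k=1}^K\bigl[\rho^{\pi_k,p}-\rho^{\pi_k,\widehat p_k}\bigr]\le4W\sqrt{SAKL\log(eKH)}+2SAHw+\frac H2,\tag{4.5}$$

$$\mathbb E\sum_{k=1}^K\bigl[V^{\pi_k,\widehat p_k}-V^{\pi_k,p}\bigr]\le7H^{3/2}\sqrt{SAKL}+\frac H2.\tag{4.6}$$

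*Proof.* Both bounds use the following count. Let $b\ge0$, and let $\varphi\ge0$ be nonincreasing. Suppose that random variables $Y_k\le H$ satisfy

$$Y_k\le b+\mathbb E^{\pi_k,p}\sum_{h=1}^H\varphi(N_k(x_h))\qquad\text{whenever (4.3) holds.}\tag{4.7}$$

Here $\mathbb E^{\pi_k,p}$ is the expectation over episode $k$ given $(\mathcal H_k,p,\widehat p_k)$. Then

$$\mathbb E\sum_{k=1}^KY_k\le\frac H2+Kb+SAH\varphi(0)+\mathbb E\sum_x\sum_{n=1}^{N_{K+1}(x)}\varphi(n).\tag{4.8}$$

Indeed, failures of (4.3) contribute at most $KH/(2K)$. By the tower property, it remains to sum $\varphi(N_k(x))$ over the actual visits. The first $H$ visits to a row cost at most $\varphi(0)$ each. An episode contains only $H$ visits, so visit number $H+n$ to row $x$ occurs in an episode with $N_k(x)\ge n$. It therefore costs at most $\varphi(n)$.

*Risk.* Let $Y_k:=\rho^{\pi_k,p}-\rho^{\pi_k,\widehat p_k}$. For $\eta>0$, apply Lemma 4.1 with $\varepsilon_h:=\eta\,\ell_h\alpha^{-h}$. The factor $\ell_h\alpha^{-h}$ cancels against the first bound in (4.3). Also, $D_\varepsilon\le1$ and $\ell_h\alpha^{-h}\le2w$ for $h<H$. Hence (4.7) holds with

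$$b=\eta W^2,\qquad\varphi(n)=\min\Bigl\{2w,\frac{4L}{\eta n}\Bigr\}.$$

Since $\sum_{n\le KH}1/n\le\log(eKH)$, the right side of (4.8) is at most

$$\frac H2+2SAHw+\eta KW^2+\frac{4SAL\log(eKH)}{\eta}.$$

Minimizing over $\eta$ proves (4.5).

*Reward.* Let $Y_k:=V^{\pi_k,\widehat p_k}-V^{\pi_k,p}$. With tail mass $1$ and costs $1-r_h$, nested risk equals $H-V^{\pi,q}$. Apply Lemma 4.1 to that risk with all $\varepsilon_h=0$. The second bound in (4.3) gives (4.7) with

$$b=0,\qquad\varphi(n)=H\min\bigl\{1,\sqrt{8L/n}\bigr\}.$$

We have $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and $\sum_x\sqrt{N_{K+1}(x)}\le\sqrt{SAKH}$. Thus (4.8) yields

$$\mathbb E\sum_{k=1}^KY_k\le\frac H2+SAH^2+4\sqrt2\,H^{3/2}\sqrt{SAKL}.$$

The left side is also at most $KH$, so $SAH^2$ can be replaced by $\min\{SAH^2,KH\}\le H^{3/2}\sqrt{SAK}$. Since $L\ge1$ and $1+4\sqrt2<7$, this proves (4.6). □

The last ingredient concerns only the formula (3.1). Its proof is in Appendix B.

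**Lemma 4.4** (Size of the target). *For $H\ge2$, the sequence $T_k$ is nondecreasing, the sequence $T_k/k$ is nonincreasing, and*

$$4W\sqrt{SAKL\log(eKH)}\le T_K\le K\Delta_*+R_*.\tag{4.9}$$

*Proof of Theorem 3.1.* If $H=1$, then $T_k=0$ and every episode exploits. Neither reward nor risk depends on the kernel, so each $\pi_k$ is feasible and optimal for $p$. All the claims follow in this case.

Let $H\ge2$. Each $\widehat p_k$ has marginal law $\mu$, so almost surely every deposit lies in $[\Delta_*,\tau]$. On this event, fix $K$ and put $\theta:=\min\{\Delta_*,T_K/K\}$. We show by induction that

$$k\theta\le\mathsf B_k\le T_k+\tau\qquad(0\le k\le K).\tag{4.10}$$

The case $k=0$ is immediate. A calibration starts from a balance in $[(k-1)\theta,T_k)$ and adds an amount in $[\theta,\tau]$. In an exploitation episode, the two monotonicity statements of Lemma 4.4 give

$$k\theta\le T_k\le\mathsf B_k=\mathsf B_{k-1}\le T_{k-1}+\tau\le T_k+\tau .$$

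*Calibration count.* By (4.10), $\Delta_*N_K^{\mathrm{cal}}\le\mathsf B_K\le T_K+\tau$. Together with $N_K^{\mathrm{cal}}\le K$, this proves (3.4).

*Risk debt.* The sampled-model debt $\rho^{\pi_k,\widehat p_k}-\tau$ is minus the deposit in a calibration and is nonpositive otherwise. By (4.10) and (4.9),

$$\sum_{k=1}^K\bigl[\rho^{\pi_k,\widehat p_k}-\tau\bigr]\le-\mathsf B_K\le-\min\{K\Delta_*,T_K\}\le R_*-T_K .$$

Take expectations and add (4.5), whose first term is at most $T_K$ by (4.9). This proves (3.3).

*Reward shortfall.* Since $p$ and $\widehat p_k$ have the same law,

$$\mathrm{BR}_r(K)=\mathbb E\sum_{k=1}^K\bigl[\mathcal V_\tau(\widehat p_k)-V^{\pi_k,\widehat p_k}\bigr]+\mathbb E\sum_{k=1}^K\bigl[V^{\pi_k,\widehat p_k}-V^{\pi_k,p}\bigr].$$

The first sum is at most $HN_K^{\mathrm{cal}}$, because exploitation episodes contribute zero. Now (3.4) and (4.6) prove (3.2). □

## 5 Scope and conclusion

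We have proved the main theorem of [9] for every prior, every $\alpha\in(0,1]$, and every $K$, with its original constants. The theorem still requires exact sampling and planning, and it controls a signed expected sum rather than individual episodes. We have not revisited the separate high-probability certificate, hardness result, or lower bounds of [9].

The nonlinearity of CVaR is handled entirely by Lemma 4.1. After that lemma, the risk analysis is an ordinary count of visits, and the weight $W^2$ arises from the choice $\varepsilon_h\propto\ell_h\alpha^{-h}$.

## References

[1] G. Barthe and F. Olmedo. Beyond differential privacy: Composition theorems and relational logic for $f$-divergences between probabilistic programs. In *International Colloquium on Automata, Languages, and Programming*, 2013.

[2] L. D. Brown and R. Purves. Measurable selections of extrema. *Annals of Statistics*, 1(5):902–912, 1973.

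[3] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[4] Y. Du, S. Wang, and L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. In *International Conference on Learning Representations*, 2023. arXiv:2206.02678.

[5] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[6] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

[7] K. C. Kalagarla, R. Jain, and P. Nuzzo. A safe Bayesian learning algorithm for constrained MDPs with bounded constraint violation. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258, pages 2782–2790, 2025. Extended version: arXiv:2301.11547.

[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

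[9] *Anytime Posterior Sampling under Nested CVaR Constraints*. AI-generated manuscript from the automated research pipeline of C. Liu and H. Li.

[10] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[11] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *Advances in Neural Information Processing Systems 26*, pages 3003–3011, 2013.

[12] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471, 2002.

[13] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97R1, Hewlett-Packard Laboratories, 2003.

[14] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *International Conference on Machine Learning*, 2016. arXiv:1602.04282.

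[15] W. Xu, X. Gao, and X. He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. In *International Conference on Machine Learning*, PMLR 202, pages 38400–38427, 2023.

## A Continuity and Borel selectors

This appendix checks, by the same compactness argument as in [9], that the problem and algorithm are well defined.

Minimizing a jointly continuous function over a fixed compact set preserves continuity. Restricting (2.1) to $z\in[0,H]$ and inducting backward therefore shows that $\rho^{\pi,q}$ is continuous in $(\pi,q)$. Since $\Pi_{\mathrm M}$ is compact, $g$ is continuous too. It attains its maximum on the compact set $\mathcal Q$, which gives $\Delta_*>0$. The value $V^{\pi,q}$ is a polynomial in $(\pi,q)$.

We use a special case of the selection theorem of Brown and Purves [2]. Let $U,U'$ be compact metric spaces, let $F\subseteq U\times U'$ be closed with every section $F_u$ nonempty, and let $f:F\to\mathbb R$ be continuous. Then some Borel map assigns to each $u$ a minimizer of $f(u,\cdot)$ on $F_u$.

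Apply this to $\rho$ on $\mathcal Q\times\Pi_{\mathrm M}$, and to $-V$ on the closed subset where $\rho\le\tau$. Both problems in (2.3) then have Borel optimizers, and $\mathcal V_\tau$ is Borel on $\mathcal Q$. Regular conditional posteriors exist because the space of kernels is compact metric.

## B Calculations for the bank target

*Proof of Lemma 4.4.* Each factor in (3.1) is nondecreasing in $k$. With $u=\log k$,

$$(T_k/k)^2=\mathfrak c^2e^{-u}(A_0+\nu u)(M_0+u).$$

For $u\ge0$, the logarithmic derivative of the right side is at most $-1+\nu/A_0+1/M_0$. This is nonpositive because $A_0\ge2\nu$ and $M_0\ge2$.

The lower bound in (4.9) follows from $L\le A_0+\nu\log K$ and $\log(eKH)\le M_0+\log K$.

The upper bound follows the estimate in [9, Appendix D]. By AM–GM,

$$\sqrt{(A_0+\nu u)(M_0+u)}\le\frac{M_0(A_0+\nu u)+A_0(M_0+u)}{2G_0}=G_0+\gamma_0u .$$

Put $\beta:=4\gamma_0\mathfrak c/\Delta_*$. Since $\log\sqrt K\le\log(1+\beta)+\sqrt K/\beta$,

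$$T_K\le\mathfrak c\sqrt K\bigl(G_0+2\gamma_0\log\sqrt K\bigr)\le\sqrt{2K\Delta_*R_*}+\frac{K\Delta_*}2\le R_*+K\Delta_*,$$

where the last step is AM–GM again. □

## C Comparison of the two proofs

Table 1: What replaces each step of the original argument.

| Task | Proof in [9] | This proof |
|---|---|---|
| One-step risk error | Layer-cake formula, Hellinger contraction, total-variation bound, and hybrid kernel (Lemmas 5.1, 5.2, C.1) | Inequality (4.2), read off from the definition of CVaR |
| Propagation across stages | Dual maximizers, distorted path law, and measure domination (Lemma 5.3) | One induction under the ordinary path law (Lemma 4.1) |
| Concentration | Reverse-KL sets for risk and total-variation sets for reward, from two cited inequalities | One set, from a binomial bound proved in Lemma 4.2 |
| Summation over episodes | Separate risk and reward arguments with two telescoping potentials (Lemmas 5.5, 5.8) | The count (4.8), used twice |
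| Bank | Concave extension, subadditivity, trailing block, and last calibration | Monotonicity of $T_k$ and $T_k/k$, and the invariant (4.10) |
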